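# Square-Root Dynamic Regret for Policy Optimization in Non-stationary MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning with linear function approximation when the transition kernels drift. The rewards are either adversarial with full-information feedback or drifting with bandit feedback. Let $T$ be the number of steps, $\Delta$ the variation of the model, and $P_T$ the variation of the benchmark policies. Existing dynamic regret bounds in terms of $\Delta$ grow at least as $T^{2/3}$, even when $\Delta$ and $P_T$ are constant. We give a policy optimization algorithm with dynamic regret $\tilde O(\sqrt{T(1+P_T+\Delta)})$, up to polynomial factors in the dimension and the horizon. It applies to both linear kernel MDPs and linear MDPs and needs no orthogonality or coverage assumption. Matching lower bounds determine the minimax dependence on $(T,P_T,\Delta)$ in both reward models. When the benchmark is optimal in every episode, the rate is attained without knowing either variation. The main idea is to make the value estimates optimistic only in expectation, so that the learner pays for their variance rather than their standard deviation.

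## 1 Introduction

Policy optimization is a standard approach to reinforcement learning (RL) in large state spaces, and the environments in which it is used rarely stay fixed. Zhong et al. (2021) gave the first analysis of policy optimization with function approximation when both rewards and transitions change. For linear kernel MDPs, their algorithm PROPO has dynamic regret of order $T^{2/3}(P_T+\Delta)^{1/3}$ if the features lie along orthogonal directions. For general features, a term $T^{3/4}\Delta^{1/4}$ is added.

They also prove a lower bound of order $T^{2/3}\Delta^{1/3}$, and $T^{2/3}$ is widely treated as the price of drift. However, the hard instance redraws the optimal policy about $\Delta^{2/3}T^{1/3}$ times. It says little about an environment that keeps moving while good behavior seldom changes. This leaves a basic question open:

> *What is the optimal dynamic regret in terms of $T$, $P_T$ and $\Delta$ under function approximation, and can policy optimization attain it?*

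The obstacle is optimism. A model fitted to the last $w$ episodes has error of order $w^{-1/2}$, and an upper confidence bound pays this amount in every episode. Stale data cost a further $w\Delta$ in total. The sum $T/\sqrt w+w\Delta$ is at best of order $T^{2/3}\Delta^{1/3}$.

We replace $T/\sqrt w$ by $T/w$. Mirror descent accumulates value estimates over many windows, so errors of mean zero cancel. Three difficulties stand in the way:

1. The data are collected adaptively, which biases regression.
2. Regression can amplify drift when it extrapolates.
3. The policy exploits the errors of the model used to evaluate it.

We handle the first by rejection sampling and the second by regression weights of bounded $\ell_1$ norm. For the third, we show that the resulting bias is a product of two small errors.

| | Adversarial rewards | Drifting transitions | Dynamic regret |
|---|---|---|---|
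| Zhong et al. (2021), orthogonal features | yes | yes | $T^{2/3}(P_T+\Delta)^{1/3}$ |
| Zhong et al. (2021), general features | yes | yes | the above $+\,T^{3/4}\Delta^{1/4}$ |
| Wei and Luo (2021) | no | yes | $T^{2/3}\Delta^{1/3}$ |
| Li et al. (2024) | yes | no | $\sqrt{TP_T}$ |
| **Theorem 4.1** | yes | yes | $\sqrt{T(P_T+\Delta)}$ |
| **Theorem 3.1** (lower bound) | yes | yes | $\sqrt{T(P_T+\Delta)}$ |

*Table 1. Additive $\sqrt T$ terms, logarithms, and factors of the dimension and horizon are omitted.*

### 1.1 Our Contributions

- We propose *optimism-in-the-mean policy optimization* (OMPO). With high probability, its dynamic regret against any benchmark sequence is $\tilde O(d^{3/2}H^4\sqrt{T(1+P_T+\Delta)})$. Here $d$ is the dimension and $H$ the horizon.
- We prove matching lower bounds in $(T,P_T,\Delta)$. The term $\sqrt{T\Delta}$ is necessary even when one fixed policy is optimal in every episode.
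- Against optimal benchmarks, we remove all prior knowledge of the variations. The same algorithm also attains the classical $T^{2/3}$ bound whenever that is smaller.

Our powers of $d$ and $H$ are larger than those in earlier bounds, and we do not claim that they are optimal.

### 1.2 Related Work

Variation budgets go back to Besbes et al. (2014). They were studied for tabular MDPs by Cheung et al. (2020) and Mao et al. (2021), and for linear models by Zhou et al. (2020), Zhong et al. (2021) and Wang et al. (2026). Wei and Luo (2021) obtain $T^{2/3}\Delta^{1/3}$ without knowing $\Delta$. Hu et al. (2026) treat linear bandits with changing action sets through misspecification. None of these results gives a $\sqrt T$ rate for a constant variation budget.

With fixed transitions, Cai et al. (2020) and Sherman et al. (2024) obtain $\sqrt T$ static regret by policy optimization. Fei et al. (2020) and Li et al. (2024) study dynamic regret. Bandit feedback in adversarial linear MDPs is treated by Liu et al. (2026) and by Kulkarni et al. (2026), who use feedback delays to evaluate a policy without freezing it. For changing tabular transitions, Jin et al. (2023) pay the total deviation from a single kernel, which can be linear in $T$ after one change. Arbitrary changes can force regret exponential in the horizon (Tian et al., 2021).

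In multi-armed bandits, square-root regret in the number of benchmark switches is classical (Auer et al., 2002). Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) achieve it without tuning against the best arm of each round.

We borrow several tools:

- fixed share (Herbster and Warmuth, 1998);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- control of extrapolation through $\ell_1$ norms (Zanette et al., 2019);
- reuse of data across slowly changing policies (Zanette et al., 2021);
- bonuses proportional to a variance (Luo et al., 2021).

Sample splitting with a product-of-errors bound is familiar from debiased estimation (Chernozhukov et al., 2018). Section 5 adapts the random replay schedules of Auer et al. (2019) and Wei and Luo (2021).

### 1.3 Notation

We write $z=(s,a)$ for a state-action pair and $\langle q,F\rangle=\sum_z q(z)F(z)$. A function of $s$ is also regarded as a function of $z$. The symbol $\lesssim$ hides absolute constants. For $K\ge2$ episodes, action set $\mathcal A$ and failure probability $\zeta\in(0,1)$, we put $\iota=\log(2|\mathcal A|K/\zeta)$.

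## 2 Preliminaries

### 2.1 Non-stationary MDPs

The state space $\mathcal S$ is countable and $\mathcal A$ is finite. There are $K$ episodes of $H$ steps, each starting at $s_1$, and $T=HK$. Episode $k$ has kernels $P_h^k(\cdot\mid z)$ and mean rewards $r_h^k(z)\in[0,1]$. These are fixed before the interaction begins.

The learner plays a Markov policy $\pi^k$ in episode $k$. Let $J^k(\pi)$ be the expected return of $\pi$ in that episode. For a fixed sequence of Markov benchmark policies $\pi^{*,k}$, define
$$\text{D-Regret}(T)=\sum_{k=1}^K\big(J^k(\pi^{*,k})-J^k(\pi^k)\big).$$
The benchmark is *optimal* if every $\pi^{*,k}$ maximizes $J^k$.

To treat two feedback models together, we write $r_h^k=f_h^k+u_h^k$, where $f^k$ is revealed after episode $k$.

- **(F) Full information.** Here $f=r$ is arbitrary and $u=0$.
- **(B) Bandit feedback.** Here $f=0$ and $u=r$.

At step $h$ the learner observes the next state and a variable $U\in[0,1]$ with mean $u_h^k(z_h)$. Given the past, their joint law depends only on $(k,h,z_h)$.

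### 2.2 Model Assumptions

**Assumption 2.1 (Linear backups).** For each $h$ and each bounded $V:\mathcal S\to\mathbb R$, the learner knows a map $\varphi_{h,V}:\mathcal S\times\mathcal A\to\mathbb R^d$, measurable in $V$, such that $u_h^k+P_h^kV$ is a linear function of $\varphi_{h,V}$ for every $k$.

In a *linear kernel MDP*, $P_h^k(s'\mid z)=\psi(z,s')^\top\xi_h^k$ and $u_h^k=\phi^\top\theta_h^k$. One takes $\varphi_{h,V}(z)=(\phi(z),\sum_{s'}\psi(z,s')V(s'))$. In a *linear MDP* (Jin et al., 2020), one takes $\varphi_{h,V}=\phi$. No condition is placed on the geometry of the features.

The variations of the model and of the benchmark are
$$\Delta=\sum_{k<K}\sum_{h}\Big(\sup_z\|P_h^{k+1}(\cdot\mid z)-P_h^k(\cdot\mid z)\|_1+\|u_h^{k+1}-u_h^k\|_\infty\Big),$$
$$P_T=\sum_{k<K}\sum_h\sup_s\|\pi_h^{*,k+1}(\cdot\mid s)-\pi_h^{*,k}(\cdot\mid s)\|_1 .$$
Under (F), changes of the reward do not count toward $\Delta$. Under the normalization of Zhong et al. (2021), our $\Delta$ is at most $\sqrt d$ times their parameter variation.

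Let $p_h^k$ be the law of $z_h$ under $\pi^{*,k}$ in episode $k$. As in Li et al. (2024), our upper bounds only need the variation of these laws:
$$\bar P_T=\sum_{k<K}\max_h\|p_h^{k+1}-p_h^k\|_1\le P_T+\Delta .$$
The inequality follows by changing the factors of the trajectory law one at a time.

## 3 Minimax Lower Bound

**Theorem 3.1.** Let $P_0,\Delta_0\ge0$ and $H\ge2+\log_2K$. For every algorithm there are a linear kernel MDP with two actions and features of constant dimension, and a benchmark, with $\Delta\le\Delta_0$ and $P_T\le P_0$, such that
$$\mathbb E\,\text{D-Regret}(T)\gtrsim
\begin{cases}\min\Big\{K,\sqrt{K(1+\Delta_0+P_0)}\Big\}&\text{under (F)},\\[4pt]
\min\Big\{K,\sqrt{K\big(1+\Delta_0+\min\{P_0,\Delta_0^{2/3}K^{1/3}\}\big)}\Big\}&\text{under (B)}.\end{cases}$$

*Proof sketch.* We concatenate independent two-armed problems. For the term $\sqrt{K\Delta_0}$, the drift moves the learner to a new state in each segment. A single policy can then store the best arm of every segment. See Appendix A. ∎

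**Remark 3.2.** The classical lower bound $K^{2/3}\Delta_0^{1/3}$ appears once the benchmark may move $\Delta_0^{2/3}K^{1/3}$ times.

## 4 Algorithm and Theory

### 4.1 OMPO

The algorithm takes a power of two $n$ and sets
$$w=Hn,\qquad \alpha=\frac1{16H^2w}.$$
It divides the episodes into consecutive windows $W_1,W_2,\dots$ of length $w$. In each window, $n$ fixed episodes are assigned to each step $h$. The first policy of $W_j$ is called its *anchor* and is denoted by $\bar\pi^j$.

**Policy improvement.** We use the exponential update of PROPO. At the end of each window we mix in a small amount of the uniform policy.

**Data collection.** The policy changes in every episode but stays close to the anchor. Rejection sampling therefore turns its trajectories into independent samples from the anchor. Window $j$ produces a list $D_h^j$ of $n$ *records* for each step $h$. A record is either blank or a triple $(z,U,s')$.

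**Policy evaluation.** Window $j$ uses the records of window $j-1$. Fix $\varphi=\varphi_{h,V}$. A block $I$ of records *spans* $z$ if there is a vector $g\in[-1,1]^I$, zero on blank records, such that
$$\|g\|_1\le d,\qquad \sum_{i\in I}g_i\varphi(z_i)=\varphi(z).\tag{1}$$
The *weight vector* of a spanning block is the solution of least Euclidean norm, extended by zero outside $I$.

---
**Algorithm 1: OMPO**

Let $\pi^1$ be uniform and let all lists $D_h^0$ be blank. For $j=1,2,\dots$ and each $k\in W_j$:

1. Play $\pi^k$. Observe the trajectory and $f^k$.
2. Let $h$ be the step assigned to $k$. With probability $\frac12\prod_{t\le h}\bar\pi_t^j(a_t\mid s_t)/\pi_t^k(a_t\mid s_t)$, append $(z_h,U_h,s_{h+1})$ to $D_h^j$. Otherwise append a blank.
3. Put $V_{H+1}^k=0$. For $h=H,\dots,1$, set
$$Q_h^k(z)=f_h^k(z)+\mathrm{Backup}(h,D_h^{j-1},V_{h+1}^k,z),\qquad V_h^k(s)=\sum_a\pi_h^k(a\mid s)Q_h^k(s,a).$$
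4. Set $\pi_h^{k+1}(a\mid s)\propto\pi_h^k(a\mid s)\exp(\alpha Q_h^k(s,a))$ for all $h$.
5. If $k$ ends the window, replace $\pi^{k+1}$ by $(1-1/K)\pi^{k+1}+1/(K|\mathcal A|)$.

---
**Algorithm 2: $\mathrm{Backup}(h,D,V,z)$**

1. For $m=1,2,4,\dots,n$, cut $D$ into $n/m$ consecutive blocks of length $m$. Let $m(z)$ be the least $m$ for which at least half of the blocks span $z$. Put $m(z)=\infty$ if there is none.
2. Put $b(z)=\min\{1,\,32dH^2m(z)/n\}$ and $c_h=4(H-h)+2$. If $b(z)=1$, return $c_h$.
3. Otherwise, let $g$ be the average of the weight vectors of the spanning blocks of length $m(z)$. Compute $X=\sum_ig_i\big(U_i+V(s_i')\big)$.
4. Return $\mathrm{clip}_{[-c_h,c_h]}(X)+b(z)$.

---

The bonus $b$ is an upper bound on the variance of $X$. It is typically much smaller than the error of $X$.

By construction, $|Q_h^k|\le4(H-h+1)$. The exponent accumulated within a window is therefore at most $4H\alpha w=1/(4H)$ in absolute value. Hence every policy $\pi$ of $W_j$, including the final one before mixing, satisfies
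$$e^{-1/(2H)}\le\frac{\pi_h(a\mid s)}{\bar\pi_h^j(a\mid s)}\le e^{1/(2H)}.\tag{2}$$
In particular, the probability in line 2 of Algorithm 1 is less than one.

### 4.2 Regret Analysis

**Theorem 4.1.** Suppose Assumption 2.1 holds, under either (F) or (B), and fix any benchmark. With probability at least $1-\zeta$, OMPO satisfies
$$\text{D-Regret}(T)\lesssim\iota\Big(\frac{d^2H^5K}{n}+dH^4n\,(1+\bar P_T+\Delta)\Big).\tag{3}$$
The same bound holds if the interaction has fewer than $K$ episodes. In particular, let $n\ge1$ be the least power of two that is at least $\sqrt{dHK/(1+P_T+\Delta)}$. Then
$$\text{D-Regret}(T)\lesssim d^{3/2}H^4\,\iota\,\sqrt{T(1+P_T+\Delta)}.$$

*Proof.* See Section 6 for an outline and Appendix C for the proof. ∎

**Optimality of the bounds.** Under (F), Theorem 4.1 matches Theorem 3.1 up to logarithms and polynomial factors in $d$ and $H$. Under (B), Theorem 5.1 below also gives regret of order $\sqrt K+K^{2/3}\Delta^{1/3}$ against optimal benchmarks, and hence against all benchmarks. The smaller of the two upper bounds matches Theorem 3.1 in the same sense.

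### 4.3 Computational Complexity

One call of Algorithm 2 solves fewer than $2n$ convex quadratic programs.

In a linear MDP, it suffices to store the numbers $V_{h+1}^k(s_i')$. The policy at any state can then be reconstructed from past $Q$-functions at that state. Given access to the features and the revealed rewards, the running time is polynomial in $d,H,|\mathcal A|,K$ and independent of $|\mathcal S|$.

In a linear kernel MDP, one must also compute the sums defining $\varphi_{h,V}$, as in PROPO. This takes time polynomial in $|\mathcal S|$ when $\mathcal S$ is finite.

## 5 Parameter-Free Algorithm

In this section the benchmark is optimal. Call an interval $I$ of episodes *calm* if both of the following hold:

- The model variation $\Delta$ within $I$ is at most $1$.
- Some policy sequence on $I$ has variation $\bar P_T$ at most $1$ and is $2H/\sqrt{|I|}$-optimal in every episode of $I$.

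Subintervals of calm intervals are calm. Let $N_T$ be the least number of calm intervals that partition the $K$ episodes.

### 5.1 Algorithm Description

We run copies of OMPO at all time scales and restart when short copies outperform longer ones too often. Let $C=c_1d^{3/2}H^{9/2}\iota^2$ and $M=c_2\iota^3$, where $c_1,c_2$ are sufficiently large absolute constants.

---
**Algorithm 3: a run with horizon $R=2^i$**

1. For each level $\ell=0,\dots,i$, divide the next $R$ episodes into blocks of length $2^\ell$. Activate each block $I$ independently with probability $\sqrt{|I|/R}$. The top block is always active.
2. Give each active block a fresh copy of OMPO with horizon $K'=\max\{|I|,2\}$. Its parameter $n$ is the least power of two that is at least $\sqrt{dHK'}$.
3. In episode $k$, draw a level $\ell_k$ uniformly. If the current block of that level is active, its copy plays and is updated. Otherwise, play the current policy of the top copy and update no copy.
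4. Let $G_k\in[0,H]$ be the observed return, and put $\hat G^\ell(I)=(i+1)\sum_{k\in I}\mathbf 1\{\ell_k=\ell\}G_k$. When an active block $I$ of level $\ell$ ends, it scores a *hit* if it lies in an active block of some level $\ell'>\ell$ with
$$\hat G^\ell(I)-\hat G^{\ell'}(I)\ge4C\sqrt{|I|}.$$
5. End the run with an *alarm* once it has at least $M$ hits.

---

The first run has $R=1$. After a run without an alarm we double $R$. After an alarm we reset $R=1$.

**Theorem 5.1.** Suppose Assumption 2.1 holds, under either (F) or (B), and the benchmark is optimal. With probability at least $1-\zeta$, this procedure satisfies
$$\text{D-Regret}(T)\lesssim d^{3/2}H^4\iota^6\sqrt{TN_T}.$$
Moreover,
$$N_T\le1+\min\big\{\bar P_T+\Delta,\ (2K)^{1/3}\bar\Delta^{2/3}\big\},$$
where $\bar\Delta$ is defined like $\Delta$ with $r$ in place of $u$. Under (B), $\bar\Delta=\Delta$.

*Proof.* See Appendix D. ∎

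## 6 Proof Sketch of Theorem 4.1

Fix a window $j\ge2$. We use the following notation.

- $\Delta_j$ is the model variation within $W_{j-1}\cup W_j$. Thus $\sum_j\Delta_j\le2\Delta$.
- $(P,u)$ is the model of the first episode of $W_j$.
- $q_h^\pi$ is the law of $z_h$ under $\pi$ and $P$, and $\bar q_h=q_h^{\bar\pi^j}$.
- $\mathcal G_j$ is the $\sigma$-field generated by the records of windows $1,\dots,j-2$, and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal G_j]$.
- For $k\in W_j$, $b_h^k$ is the bonus used in $Q_h^k$.

The model prediction error is
$$e_h^k=Q_h^k-f_h^k-u_h-P_hV_{h+1}^k .$$

**Lemma 6.1 (Decomposition).** For $k\in W_j$,
$$J^k(\pi^{*,k})-J^k(\pi^k)\le\sum_h\langle p_h^k,Q_h^k-V_h^k\rangle+\sum_h\langle q_h^{\pi^k}-p_h^k,e_h^k\rangle+5H^2\Delta_j .$$

### 6.1 Online Mirror Descent Term

**Lemma 6.2.** On every sample path,
$$\sum_{k>w}\sum_h\langle p_h^k,Q_h^k-V_h^k\rangle\lesssim H^3w\,\iota\,(1+\bar P_T)+\frac{HK}{w} .$$

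### 6.2 Model Prediction Error Term

Rejection sampling and the use of separate lists for the $H$ steps give exact independence.

**Lemma 6.3 (Independence).**

(a) The anchors $\bar\pi^{j-1}$ and $\bar\pi^j$ are $\mathcal G_j$-measurable.

(b) Given $\mathcal G_j$, the records of $W_{j-1}$ are independent. Each is blank with probability $1/2$. Otherwise it is distributed as the transition at its assigned step under $\bar\pi^{j-1}$ in its episode.

(c) For $k\in W_j$, the function $V_{h+1}^k$ is determined by $\mathcal G_j$ and the lists $D_t^{j-1}$ with $t>h$.

The next lemma replaces the usual confidence bound.

**Lemma 6.4 (Optimism in the mean).** For $k\in W_j$ we have $|e_h^k|\le8H$. At every $z$,
$$\tfrac34\,\mathbb E_jb_h^k-8dH\Delta_j\le\mathbb E_je_h^k\le8H\big(\mathbb E_jb_h^k+d\Delta_j\big),$$
$$\mathbb E_j(e_h^k)^2\le96H^2\big(\mathbb E_jb_h^k+d\Delta_j\big).$$

Put $\omega_j=d^2H^2\iota/n+d\Delta_j+H/K$.

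**Lemma 6.5 (Average bonus).** For $k\in W_j$, $\ \mathbb E_j\langle\bar q_h,b_h^k\rangle\lesssim\omega_j$.

The learner's policy depends on the same data as $e_h^k$, so Lemma 6.4 does not directly bound the learner's error. Cauchy–Schwarz alone gives order $\sqrt{\omega_j}$, which leads back to $T^{2/3}$. To remove the square root, we compare the learner with a noiseless copy started from the same anchor.

**Lemma 6.6 (Second-order bias).** For $k\in W_j$,
$$\mathbb E_j\langle q_h^{\pi^k},e_h^k\rangle\lesssim H^2\omega_j,\qquad \mathbb E_j\langle q_h^{\pi^k},(e_h^k)^2\rangle\lesssim H^2\omega_j .$$

Summing these bounds gives (3) in expectation. An exponential supermartingale over the windows gives the high-probability statement. The lemmas are proved in Appendix B.

## 7 Conclusion

With linear function approximation, the minimax dynamic regret for adversarial rewards and drifting transitions is $\sqrt{T(1+P_T+\Delta)}$, up to logarithms and factors of $d$ and $H$. Policy optimization attains this rate. Our proofs use that the environment is fixed in advance. They do not cover adversarial rewards with bandit feedback, and they leave the optimal powers of $d$ and $H$ open.

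## Appendix A. Proof of Theorem 3.1

**A sequence of two-armed problems.** Fix an integer $1\le N\le K$. Put $m=\lfloor K/N\rfloor$ and $\varepsilon=1/(8\sqrt m)$. Divide the episodes into $N$ segments, each of length at least $m$, and draw independent uniform signs $\sigma_1,\dots,\sigma_N$. In an episode $k$ of segment $i$, draw $X_k\sim\mathrm{Bernoulli}(1/2+\sigma_i\varepsilon)$. Action $+$ pays $X_k$ and action $-$ pays $1-X_k$. The benchmark plays $\sigma_i$.

The KL divergence between the two possible laws of $m$ such coins is
$$2m\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le11m\varepsilon^2<\frac15 .$$
By Pinsker's inequality, their total variation distance is below $1/3$. So in each of the first $m$ episodes of a segment, a learner who sees all past coins errs with probability at least $1/3$. An error costs $2\varepsilon$ in expectation. The remaining episodes have nonnegative expected regret. The total is at least
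$$N\sqrt m/12\ge\sqrt{NK}/17 .$$

**The MDP.** The states are the binary strings of length at most $H-2$, together with absorbing states *win* and *lose*. The initial state is the empty string. There are two known base kernels:

- On shorter strings, they append $0$ and $1$, respectively.
- On strings of length $H-2$, the first sends $+$ to *win* and $-$ to *lose*. The second does the opposite.

Every $P_h^k$ is a mixture of these two kernels, so this is a linear kernel MDP. We embed the two-armed problems in three ways. In each case $N$ is capped at $K$.

*(i) Moving state.* The only reward is $1$, received in *win* at step $H$. In segment $i$, the first $H-2$ steps deterministically write the $i$-th word of a Gray code. This is possible because $2^{H-2}\ge K$. Step $H-1$ has mixture weights $1/2\pm\sigma_i\varepsilon$. Each segment boundary adds at most $2+4\varepsilon\le3$ to $\Delta$. The fixed policy that plays $\sigma_i$ at the $i$-th word is optimal in every episode, so $P_T=0$. We may take $N=1+\lfloor\Delta_0/3\rfloor$.

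*(ii) Fixed state.* Use the same construction with one word throughout. Then $P_T\le2(N-1)$ and $\Delta\le4\varepsilon(N-1)\le(N-1)^{3/2}/\sqrt K$. We may take $N=1+\lfloor\min\{P_0/2,\Delta_0^{2/3}K^{1/3}\}\rfloor$.

*(iii) Adversarial rewards.* Under (F), keep the kernels fixed and draw all coins in advance. Let the rewards at step 1 be $X_k$ and $1-X_k$, and let all other rewards be zero. Then $\Delta=0$, and we may take $N=1+\lfloor P_0/2\rfloor$.

Constructions (i) and (ii) are valid under both feedback models. Choose the available construction with the largest $N$. Averaging over the signs, and over the coins in (iii), gives a fixed instance with the stated regret. ∎

## Appendix B. Proofs of the Lemmas in Section 6

### B.1 Proof of Lemma 6.1

Telescoping along the benchmark's trajectory gives
$$J^k(\pi^{*,k})-V_1^k(s_1)=\sum_h\langle p_h^k,\ r_h^k+P_h^kV_{h+1}^k-V_h^k\rangle .$$
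Replacing $(P^k,u^k)$ by $(P,u)$ inside the integrand changes each term by at most $4H\Delta_j$. The integrand then becomes $Q_h^k-V_h^k-e_h^k$.

Let $\tilde J$ be the return of $\pi^k$ under kernels $P$ and rewards $f^k+u$. The same telescoping gives $V_1^k(s_1)-\tilde J=\sum_h\langle q_h^{\pi^k},e_h^k\rangle$. Finally, $|\tilde J-J^k(\pi^k)|\le H\Delta_j$, by changing the model one step at a time. Adding the three relations proves the lemma. ∎

### B.2 Proof of Lemma 6.2

Put $\lambda_h^k(s,a)=-\log\pi_h^k(a\mid s)$. Every anchor gives each action probability at least $1/(K|\mathcal A|)$. By (2), $0\le\lambda_h^k\le\iota$.

Since $|Q_h^k|\le4H$, Hoeffding's lemma bounds the logarithm of the normalizer in line 4 by $\alpha V_h^k(s)+8\alpha^2H^2$. Mixing lowers a log-probability by at most $2/K$. Therefore, at every $z$,
$$Q_h^k-V_h^k\le\frac{\lambda_h^k-\lambda_h^{k+1}+2/K}{\alpha}+8\alpha H^2 .$$
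Summation by parts gives $\sum_{k>w}\langle p_h^k,\lambda_h^k-\lambda_h^{k+1}\rangle\le\iota(1+\bar P_T)$. Sum over $h$ and substitute $\alpha=1/(16H^2w)$. ∎

### B.3 Proof of Lemma 6.3

The functions $f^k$ are deterministic, and the updates in a window use only the records of the preceding window. This proves (a).

Consider an episode of $W_{j-1}$ assigned to step $h$, and condition on the entire past. Multiplying the probability of $(z_1,\dots,z_h)$ by the acceptance probability gives one half of its probability under $\bar\pi^{j-1}$. Given these pairs, acceptance is independent of $(U_h,s_{h+1})$. So the record has the stated conditional law. This law is $\mathcal G_j$-measurable and does not depend on earlier records of the same window, which proves (b).

For (c), note that $\pi_t^k$ is determined by the anchor and the earlier functions $Q_t^{k'}$ of the window. Also, $Q_t^k$ is determined by $V_{t+1}^k$ and $D_t^{j-1}$. Backward induction on $t$, simultaneously for all $k\in W_j$, completes the proof. ∎

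### B.4 Proof of Lemma 6.4

Condition on $\mathcal G_j$, on the lists $D_t^{j-1}$ with $t>h$, and on the blanks and the points $z_i$ in $D_h^{j-1}$. In this proof, $\mathbb E$ denotes the resulting conditional expectation. By Lemma 6.3, the function $V=V_{h+1}^k$, the weights $g$ and the bonus $b=b_h^k(z)$ are now fixed. The targets $Y_i=U_i+V(s_i')$ are independent.

Put $y=u_h+P_hV$ and $e=e_h^k(z)$. Both $|Y_i|$ and $|y|$ are at most $c_h-1$. The output of Algorithm 2 is at most $c_h+1$ in absolute value. Hence $|e|\le2c_h\le8H$.

If $b=1$, then $1\le e\le8H$, and the claimed inequalities hold conditionally.

Suppose $b<1$. Each block's weight vector has $\ell_1$ norm and squared $\ell_2$ norm at most $d$. We average at least $n/(2m(z))$ such vectors, and their supports are disjoint. Therefore
$$\|g\|_1\le d,\qquad\|g\|_2^2\le\frac{2d\,m(z)}{n},\qquad\operatorname{Var}X\le16H^2\|g\|_2^2\le b .$$
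By (1) and Assumption 2.1, $\sum_ig_iy(z_i)=y(z)$. Also, $|\mathbb EY_i-y(z_i)|\le4H\Delta_j$. So
$$|\mathbb EX-y(z)|\le\beta:=4dH\Delta_j .$$

The point $y(z)$ lies at distance at least $1$ from both ends of the clipping interval. Using $(x-1)_+\le x^2/4$, we get
$$|\mathrm{clip}(X)-X|\le\big(|X-y(z)|-1\big)_+\le\beta+\tfrac14(X-\mathbb EX)^2 .$$
Since $e=\mathrm{clip}(X)+b-y(z)$, this gives
$$\tfrac34b-2\beta\le\mathbb Ee\le\tfrac54b+2\beta .$$
Moreover, $|e|\le|X-\mathbb EX|+\min\{\beta,8H\}+b$. Hence
$$\mathbb Ee^2\le3(b+8H\beta+b^2)\le6b+96dH^2\Delta_j .$$
Averaging over the additional conditioning proves the lemma. ∎

### B.5 Proof of Lemma 6.5

Since $b_h^k\le1$, we may assume $\Delta_j\le1/2$. Condition on $\mathcal G_j$ and on the lists of steps after $h$. This fixes the feature map.

**A common component.** Let $\underline P_t(s'\mid z)$ be the minimum of $P_t^{k'}(s'\mid z)$ over $k'\in W_{j-1}\cup W_j$. The mass missing from $\underline P_t(\cdot\mid z)$ is at most the variation of step $t$ over these windows. Let $\nu$ be the subprobability law of $z_h$ under $\bar\pi^{j-1}$ and $\underline P$. Its mass is at least $1-\Delta_j$. It is dominated by the law of $z_h$ under $\bar\pi^{j-1}$ in every episode of the two windows.

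Let $\bar\nu$ be the normalization of $\nu$. By Lemma 6.3(b), we may generate the records so that each is independently *clean* with probability $1/4$, and the clean records have independent points $z_i\sim\bar\nu$.

**Spanning a fresh point.** Every finite family in $\mathbb R^d$ contains at most $d$ members that represent all members with coefficients in $[-1,1]$. To see this, choose a basis of the span with maximal volume and apply Cramer's rule. So among any $N+1$ points, at most $d$ fail to be spanned by the others in the sense of (1).

Draw an independent $z\sim\bar\nu$. A block of length $m$ has $N\sim\mathrm{Binomial}(m,1/4)$ clean records. By exchangeability, it fails to span $z$ with probability at most
$$\mathbb E\frac{d}{N+1}\le\frac{4d}m .$$
If $m(z)>m$, then more than half of the blocks of length $m$ fail. Markov's inequality gives $\Pr(m(z)>m)\le8d/m$. Thus
$$\mathbb E\min\{m(z),n\}=1+\sum_{m=1,2,4,\dots,n/2}m\Pr(m(z)>m)\le1+8d\log_2n .$$
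Since there is a second window, $n<K$. It follows that $\mathbb E_j\langle\bar\nu,b_h^k\rangle\lesssim d^2H^2\iota/n$.

**Passing to the new anchor.** Before mixing, the last policy of $W_{j-1}$ has trajectory probabilities at most twice those of $\bar\pi^{j-1}$, by (2). Mixing changes the trajectory with probability at most $H/K$. Hence
$$\langle\bar q_h,b_h^k\rangle\le \frac HK+2\langle q_h^{\bar\pi^{j-1}},b_h^k\rangle\le \frac HK+2\Delta_j+2\langle\bar\nu,b_h^k\rangle .$$
Taking expectations proves the lemma. ∎

### B.6 Proof of Lemma 6.6

Write $\bar\pi=\bar\pi^j$. For a random function $F$, put $\|F\|_h^2=\mathbb E_j\langle\bar q_h,F^2\rangle$. Let $\epsilon=\max_{h,\,k\in W_j}\|e_h^k\|_h$. Lemmas 6.4 and 6.5 give $\epsilon^2\lesssim H^2\omega_j$. By (2), $q_h^{\pi^k}\le2\bar q_h$, which proves the second claim.

**The noiseless copy.** Define policies $\tilde\pi^k$ for $k\in W_j$ as follows. Start from $\bar\pi$ and apply line 4 of Algorithm 1 with $\tilde Q^k$ in place of $Q^k$. Here $\tilde Q^k$ and $\tilde V^k$, which take values in $[0,H]$, are the exact value functions of $\tilde\pi^k$ under $P$ and $f^k+u$. These policies satisfy (2) and are $\mathcal G_j$-measurable. So Lemmas 6.4 and 6.5 give
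$$\mathbb E_j\langle q_h^{\tilde\pi^k},e_h^k\rangle\le8H\big(2\,\mathbb E_j\langle\bar q_h,b_h^k\rangle+d\Delta_j\big)\lesssim H\omega_j .\tag{4}$$

**The two copies stay close.** Put
$$x_h=\max_{k\in W_j}\|Q_h^k-\tilde Q_h^k\|_h,\qquad\chi_h^k(s,a)=\frac{\pi_h^k(a\mid s)-\tilde\pi_h^k(a\mid s)}{\bar\pi_h(a\mid s)} .$$
Fix $h$, $k$ and a state. The exponents of the two policies differ by
$$G=\alpha\sum_{k'\in W_j,\,k'<k}(Q_h^{k'}-\tilde Q_h^{k'}).$$
Interpolate the exponents linearly, obtaining distributions $\mu_t$ for $t\in[0,1]$. Each satisfies (2), and $\dot\mu_t(a)=\mu_t(a)\big(G(a)-\mathbb E_{\mu_t}G\big)$. Hence
$$\sum_a\frac{\dot\mu_t(a)^2}{\bar\pi_h(a\mid s)}\le2\operatorname{Var}_{\mu_t}G\le4\sum_a\bar\pi_h(a\mid s)G(a)^2 .$$
Integrate over $t$, average over states and data, and apply the triangle inequality to $G$. This gives
$$\|\chi_h^k\|_h\le2\alpha w\,x_h=\frac{x_h}{8H^2}.\tag{5}$$

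Next,
$$V_h^k-\tilde V_h^k=\sum_a\pi_h^k\,(Q_h^k-\tilde Q_h^k)+\sum_a\bar\pi_h\,\chi_h^k\,\tilde Q_h^k .$$
By Jensen's inequality, (2) and (5),
$$\|V_h^k-\tilde V_h^k\|_h\le\Big(e^{1/(4H)}+\frac1{8H}\Big)x_h\le e^{1/(2H)}x_h .$$
We also have $Q_h^k-\tilde Q_h^k=e_h^k+P_h(V_{h+1}^k-\tilde V_{h+1}^k)$. The kernel $P_h$ maps $\bar q_h$ to the state marginal of $\bar q_{h+1}$. Jensen's inequality therefore gives
$$x_h\le\epsilon+e^{1/(2H)}x_{h+1},\qquad x_{H+1}=0 .$$
Thus $x_h\le2H\epsilon$, and (5) yields $\|\chi_h^k\|_h\le\epsilon/(4H)$.

**A product of two errors.** Along any trajectory, (2) and telescoping give
$$\Big|\prod_{t\le h}\frac{\pi_t^k(a_t\mid s_t)}{\bar\pi_t(a_t\mid s_t)}-\prod_{t\le h}\frac{\tilde\pi_t^k(a_t\mid s_t)}{\bar\pi_t(a_t\mid s_t)}\Big|\le2\sum_{t\le h}|\chi_t^k(z_t)| .$$
Apply Cauchy–Schwarz jointly over the data and an independent trajectory of $\bar\pi$ under $P$. We obtain
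$$\big|\mathbb E_j\langle q_h^{\pi^k}-q_h^{\tilde\pi^k},e_h^k\rangle\big|\le2\sum_{t\le h}\|\chi_t^k\|_t\,\|e_h^k\|_h\le\frac{\epsilon^2}2 .$$
Together with (4), this proves the first claim. ∎

## Appendix C. Proof of Theorem 4.1

The first window costs at most $Hw$. For $j\ge2$, define
$$Z_j=\sum_{k\in W_j}\sum_h\langle q_h^{\pi^k}-p_h^k,e_h^k\rangle,\qquad\theta=\frac1{256H^3w}.$$
The variable $Z_j$ is $\mathcal G_{j+1}$-measurable, and $|\theta Z_j|\le1$. By Cauchy–Schwarz and Jensen's inequality,
$$Z_j^2\le2wH\sum_{k\in W_j}\sum_h\langle q_h^{\pi^k}+p_h^k,(e_h^k)^2\rangle .$$
Consequently,
$$Z_j+\theta Z_j^2\le\sum_{k,h}\Big\langle q_h^{\pi^k},\,e_h^k+\frac{(e_h^k)^2}{128H^2}\Big\rangle+\sum_{k,h}\Big\langle p_h^k,\,-e_h^k+\frac{(e_h^k)^2}{128H^2}\Big\rangle .$$

By Lemma 6.6, each term of the first sum has conditional mean at most a constant times $H^2\omega_j$. In the second sum, $p_h^k$ is deterministic. The bonus terms in Lemma 6.4 cancel because $96/128=3/4$. So each term of the second sum has conditional mean at most $9dH\Delta_j$.

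Since $e^x\le1+x+x^2$ for $|x|\le1$, there is an absolute constant $c$ with
$$\mathbb E_je^{\theta Z_j}\le\exp(c\,\theta wH^3\omega_j).$$
Iterate this over $j$ and apply Markov's inequality. With probability at least $1-\zeta$,
$$\sum_{j\ge2}Z_j\le c\,wH^3\sum_{j\ge2}\omega_j+\frac{\log(1/\zeta)}\theta\lesssim\frac{d^2H^5\iota K}{n}+dH^3w\Delta+H^3w\,\iota .$$
Here we used that there are at most $K/w$ windows after the first, that $\sum_j\Delta_j\le2\Delta$, and that $w\ge H$.

Combining this with Lemmas 6.1 and 6.2 and substituting $w=Hn$ proves (3). The argument only used that there are at most $K$ episodes.

For the tuned bound, note that $\bar P_T\le P_T+\Delta$ and $1+P_T+\Delta\le6HK$. So the chosen $n$ is within a constant factor of $\sqrt{dHK/(1+P_T+\Delta)}$. Substitute it into (3). ∎

## Appendix D. Proof of Theorem 5.1

We use the following standard bounds. If $X_k\in[0,1]$ are adapted with conditional means $\mu_k$, then each of
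$$\sum X_k\le2\sum\mu_k+\log(1/\delta),\qquad\sum\mu_k\le2\sum X_k+2\log(1/\delta)\tag{6}$$
holds with probability at least $1-\delta$. They follow from the conditional inequalities $\mathbb Ee^{X_k}\le e^{2\mu_k}$ and $\mathbb Ee^{-X_k}\le e^{-\mu_k/2}$.

### D.1 Concentration within a run

Fix a run with horizon $R$ and condition on the history before it. For the analysis, continue it past any alarm until its horizon or episode $K$. We have $R\le K$, so there are $L\lesssim\iota$ levels.

Let $\rho_k^\ell\in[0,H]$ be the suboptimality in episode $k$ of the current policy of the active copy at level $\ell$. Put $\rho_k^\ell=0$ if there is no such copy, and write $\rho^\ell(I)=\sum_{k\in I}\rho_k^\ell$. The learner's regret in episode $k$ is at most $\sum_\ell\rho_k^\ell$.

The statements below involve polynomially many events in $K$. By a union bound, they hold in all runs with probability at least $1-\zeta$.

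**(E1)** *If $I'$ is a calm initial segment of an active block $I$ of level $\ell$, then $\rho^\ell(I')\le C\sqrt{|I|}$.*

Condition on all activations and level draws. The copy then faces a fixed subsequence of $I'$, and passing to a subsequence increases neither variation. Apply Theorem 4.1 with the policy sequence from the definition of calmness, and add its suboptimality $2H\sqrt{|I'|}$. This gives
$$\sum_{k\in I'}\mathbf 1\{\ell_k=\ell\}\rho_k^\ell\lesssim d^{3/2}H^{9/2}\iota\sqrt{|I|}.$$
Since $\rho_k^\ell$ is determined before $\ell_k$ is drawn, the second bound in (6) gives (E1).

**(E2)** *If a block $I$ lies in an active block of level $\ell$, then*
$$\Big|\hat G^\ell(I)-\sum_{k\in I}J^k(\pi^{*,k})+\rho^\ell(I)\Big|\le C\sqrt{|I|}.$$

This is Azuma's inequality with increments bounded by $LH$.

**(E3)** *Level $\ell$ has $O(\iota\sqrt{R/2^\ell})$ active blocks. For each family $\mathcal F$ defined below, the number $X(\mathcal F)$ of its active members and the sum $\mu(\mathcal F)=\sum_{I\in\mathcal F}\sqrt{|I|/R}$ satisfy $X\lesssim\mu+\iota$ and $\mu\lesssim X+\iota$.*

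For each level $\ell$ and time $t$, consider the blocks of levels below $\ell$ that end by time $t$. Among these:

- $\mathcal F_1(\ell,t)$ consists of the blocks with $\rho^\ell(I)\ge2C\sqrt{|I|}$.
- $\mathcal F_2(\ell,t)$ consists of the calm blocks with $\rho^\ell(I)\ge7C\sqrt{|I|}$.

Copies at level $\ell$ are updated only when $\ell_k=\ell$, and the environment is fixed in advance. The sequence $\rho^\ell$ is therefore independent of the activations at lower levels. Conditional on $\rho^\ell$, both families are fixed, so (E3) follows from (6).

### D.2 No alarm occurs in a calm interval

Suppose the run up to time $t$ is calm. By (E1) and (E3), the total of $\rho_k^\ell$ up to time $t$ is $O(C\iota\sqrt R)$ for every $\ell$. The terms are nonnegative, and blocks of one level are disjoint. Hence $\mu(\mathcal F_1(\ell,t))\lesssim L\iota$.

By (E2), a block that scores a hit against level $\ell$ is an active member of $\mathcal F_1(\ell,t)$. By (E3), the total number of hits is $O(L^2\iota)$. This is less than $M$ when $c_2$ is large enough.

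### D.3 Regret of one run

Fix a partition of all episodes into $N_T$ calm intervals. Suppose the run ends at time $t$, and let $E$ range over its nonempty intersections with these intervals. Fix a level $\ell$.

Partition each $E$ into maximal blocks of level at most $\ell$. This uses some blocks of level $\ell$ and at most two blocks of each lower level. By (E1) and (E3), the blocks of level $\ell$ contribute $O(C\iota\sqrt R)$ to $\rho^\ell$ in total.

Among the remaining blocks, repeatedly halve every block that belongs to $\mathcal F_2(\ell,t)$. This terminates, because $7C>H$ excludes singletons. Each final block $I$ has $\rho^\ell(I)<7C\sqrt{|I|}$. It is either an original block or a child of a member of $\mathcal F_2(\ell,t)$. So these blocks contribute at most a constant times
$$C\Big(\sum_E\sqrt{|E|}+\sqrt R\,\mu(\mathcal F_2(\ell,t))\Big).$$

By (E1) and (E2), every active member of $\mathcal F_2(\ell,t)$ scores a hit, since $7C-C-2C=4C$. A run has at most $M+L$ hits. Thus (E3) gives $\mu(\mathcal F_2(\ell,t))\lesssim\iota^3$. Summing over the levels, the regret of the run is at most a constant times
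$$C\iota\Big(\iota^3\sqrt R+\sum_E\sqrt{|E|}\Big).\tag{7}$$

### D.4 Summing over runs

Call the stretch between consecutive resets an epoch. By D.2, every run with an alarm crosses a boundary of the partition. So there are at most $N_T$ epochs.

In an epoch of length $m$, the horizons double and none exceeds $m$. Their square roots sum to at most $4\sqrt m$. By Cauchy–Schwarz, the sum of $\sqrt R$ over all runs is at most $4\sqrt{N_TK}$.

There are $O(\iota N_T)$ intersections $E$ in total, so $\sum_E\sqrt{|E|}\lesssim\sqrt{\iota N_TK}$. Summing (7) gives regret $O(C\iota^4\sqrt{N_TK})$, which is the stated bound.

### D.5 Bounds on $N_T$

First, partition greedily into maximal intervals on which the model variation and the benchmark's variation $\bar P_T$ sum to at most $1$. These intervals are calm. Each interval except the last, together with the change that follows it, uses more than $1$ of the budget. Hence $N_T\le1+\bar P_T+\Delta$.

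Second, let $\bar\Delta(I)$ denote the variation $\bar\Delta$ within $I$. Any interval with $\bar\Delta(I)\le|I|^{-1/2}$ is calm. Indeed, the optimal policy of its first episode stays $2H\bar\Delta(I)$-optimal, and its laws vary by at most $\bar\Delta(I)\le1$.

Partition greedily into maximal intervals $I_1,\dots,I_N$ of this kind. For $i<N$, let $\bar\Delta_i$ be the variation within $I_i$ plus the change that follows it. Then $\bar\Delta_i>(2|I_i|)^{-1/2}$. By Hölder's inequality,
$$N-1\le\sum_{i<N}\bar\Delta_i^{2/3}(2|I_i|)^{1/3}\le\bar\Delta^{2/3}(2K)^{1/3}.$$
This completes the proof. ∎
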